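# No Sparse Mask Reaches 3-WL: Lower Bounds for Masked Spectral Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

GNNML3 (Balcilar et al., 2021) keeps the entries of a spectral filter only on a sparse mask. It has linear cost per layer and matches 3-WL networks in experiments. We determine how large the mask must be for this match to hold on all graphs. We consider deterministic equivariant networks of any depth that choose their masks from the data and recompute dense spectral filters on their learned supports for free. Only the results of entrywise operations must be sparse. For infinitely many $n$, we construct two connected cubic graphs on $n$ nodes that 3-WL separates, but that no such network separates with masks of at most $n^2/256$ pairs. Masks of $n^2$ pairs suffice, so the order is tight. If the network may also create higher-order cells and pool nodes into clusters, it still needs $\Omega(n^2/\log^2 n)$ pairs on graphs of maximum degree 8. It needs $\Omega(n^2)$ pairs on graphs of maximum degree $n^{\varepsilon}$, for every fixed $\varepsilon>0$. Pooling of higher-order cells is not covered. All the hard pairs are separated by one unmasked support, and have different Wiener indices.

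## 1. Introduction

Message passing networks are cheap on sparse graphs, but are no stronger than the first order Weisfeiler-Lehman test (1-WL) (Xu et al., 2019; Morris et al., 2019). Networks that reach 3-WL, such as PPGN (Maron et al., 2019), hold a feature for each of the $n^2$ node pairs. Balcilar et al. (2021) proposed a route between the two. By a result of Geerts (2021), linear algebra reaches 3-WL once the entrywise product is added. Their model GNNML3 therefore computes dense spectral filters, keeps the entries that lie in a mask $M$, and applies entrywise operations there. With $M=A+I$, its layers have linear cost, and it matched PPGN in their isomorphism and counting experiments.

It is now known that features from a fixed eigendecomposition fall short of 3-WL (Rattan & Seppelt, 2023; Zhang et al., 2024). Gai et al. (2025) described their power exactly by homomorphism counts. These limits hold even when all pairs are kept, so they do not concern the mask. They also disappear if the network keeps all pairs and recomputes its filters on learned supports. Other work restricts higher-order tests to nearby pairs (Zhou et al., 2023) or to tuples with few components (Morris et al., 2022), and proves separations for those selection rules. Lower bounds for symmetric circuits (Anderson & Dawar, 2017; Dwivedi et al., 2026) concern a wiring that is fixed before the graph is seen.

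None of these results bounds the size of a mask that the network chooses itself. One could still hope that a better mask, together with repeated spectral filtering, gives 3-WL at close to linear size.

In this paper, we rule this out. We allow any depth, any number of masks, and any operation of real linear algebra that commutes with an orthogonal change of basis. We charge only for the number of nonzero entries in the largest matrix that the network stores. For infinitely many $n$, we prove that reaching 3-WL requires:

- (i) more than $n^2/256$ entries on cubic graphs, for networks that work on node pairs;
- (ii) at least $n^2/(2\log_2 n)^2$ entries on graphs of maximum degree 8, even if the network creates higher-order cells and pools nodes;
- (iii) $\Omega(n^2)$ entries for the networks of (ii), on graphs of maximum degree $n^\varepsilon$ with $\varepsilon>0$ fixed.

Bounds (i) and (iii) are tight up to a constant factor. The same bounds apply to computing the Wiener index, and to simulating one unmasked layer with a power of $A$ as its support.

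The proofs use several known ideas. Our graphs contain the degree-three gadget of Cai et al. (1992). The two graphs of each pair are related by a switching in the style of Godsil & McKay (1982). Certifying equivalence in a matrix language by an orthogonal matrix follows Geerts (2021). Our lifting and pooling operations are modelled on those of Deep Weisfeiler Leman (Grohe et al., 2021). The new step is to make one switching survive every sparse operation. For (ii) and (iii), we do this with three butterfly networks, built from the Heisenberg group over $\mathbb F_4$ and run along pairwise opposite flags.

Section 2 defines the networks, and Section 3 describes the hard pairs in general form. Section 4 gives (i), and Section 5 gives (ii) and (iii). All proofs are in Appendix A.

## 2. Generalization of Masked Spectral Networks

Graphs are finite, simple, undirected and unlabelled. We write $A$ for the adjacency matrix, $I$ for the identity, $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector and $\odot$ for the entrywise product. By 3-WL we mean the test equivalent to 2-FWL.

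The state of a network is a finite set $C$ of *cells* and a list $S_1,\dots,S_r$ of *stored* real $C\times C$ matrices. When cells are added, the stored matrices are extended by zeros.

**Definition 1.** A *filter* is a matrix $\Phi(J,S_1,\dots,S_r)$, where $\Phi$ is any map on tuples of square matrices such that

$$\Phi(QB_0Q^\top,\dots,QB_rQ^\top)=Q\,\Phi(B_0,\dots,B_r)\,Q^\top$$

for all orthogonal $Q$. A *readout* is a real function of $(J,S_1,\dots,S_r)$ that is invariant under the same conjugations.

Filters include sums, products, transposes, pseudo-inverses, eigenspace projections and arbitrary functions of a symmetric matrix. Readouts include traces, eigenvalues and the sum of the entries of any filter. Filters may be dense, and they cost nothing.

**Definition 2.** A *masked network* starts with the nodes as its cells and with $A$ stored. It performs finitely many of the following operations, and then outputs a readout. Each operation may be chosen according to the readouts obtained so far.

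- **Store.** Choose filters $F_1,\dots,F_k$ and any function $\psi:\mathbb R^k\to\mathbb R$. Store the matrix with entries $\psi(F_1(c,c'),\dots,F_k(c,c'))$.
- **Lift.** Choose a stored matrix $S$. Create a cell $p$ for each pair $(c,c')$ with $S(c,c')\ne0$. Store the two 0/1 matrices $P_1,P_2$ whose nonzero entries are $P_1(p,c)$ and $P_2(p,c')$.
- **Pool.** Choose a stored symmetric 0/1 matrix $S$ whose nonzero rows are indexed by nodes or clusters. It defines a graph on these cells. Create a cell, called a *cluster*, for each connected component, and store the membership matrix.

The *mask size* of a run is the largest number of nonzero entries in a stored matrix. A network is *plain* if it uses only Store.

GNNML3 is a plain network. A node feature $h$ is stored as $\operatorname{diag}(h)$, and the degree matrix is $I\odot(AJ)$. The mask of radius $\rho$ is the nonzero pattern of $(A+I)^\rho$. A learned support

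$$K=M\odot \mathrm{mlp}\big(\Phi_1(L),\dots,\Phi_s(L)\big),$$

where $L$ is the normalized Laplacian or $A$, takes one Store. The aggregated feature is $I\odot(K\operatorname{diag}(h)J)$. For a mask $M$ that contains $A+I$, every stored matrix is supported on $M$.

Plain networks can also diagonalize learned supports at every layer, or rewire the graph by thresholding a diffusion kernel. Repeated lifts give cells indexed by tuples of any length, and Pool gives hierarchical coarsening. The model excludes node identifiers, random features and arbitrary choices of eigenvectors.

**Remark 1.** Two graphs are 3-WL equivalent if and only if they agree on all sentences built from $A$ by matrix product, transpose, $\mathbf 1$, $\operatorname{diag}$, trace and $\odot$ (Geerts, 2021, Theorem 9.2). A plain network with mask size $n^2$ can evaluate any such sentence. It can therefore separate any pair that 3-WL separates.

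## 3. Characterization of the Hard Pairs

Let $\mathbb F=\mathbb F_4$ and $\operatorname{Tr}(z)=z+z^2$. For $a\in\mathbb F^*$, let $\chi_a(z)=(-1)^{\operatorname{Tr}(az)}$, and let $K_a$ be the kernel of $\chi_a$. The three kernels are the three subgroups of order 2 in $(\mathbb F,+)$. Fix $\zeta\in\mathbb F$ with $\chi_1(\zeta)=-1$. Throughout, $\Gamma$ is a finite group with a central subgroup $Z$ identified with $(\mathbb F,+)$.

**Definition 3.** A *theta graph of length $\ell$* is a graph $G$ on which $\Gamma$ acts by automorphisms, with the following structure. Its nodes are partitioned into invariant sets $X$, $Y$ and three *channels* $V_a$, $a\in\mathbb F^*$, such that:

- **(T1)** $X$ and $Y$ are orbits of $\Gamma$ on which $Z$ acts freely, and $K_a$ acts trivially on $V_a$.
- **(T2)** Every edge lies inside a channel or joins a channel to $X\cup Y$. Every node of $V_a$ is joined to $X$ by a path that otherwise stays in $V_a$.
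- **(T3)** The sets $X$ and $Y$ are at distance $\ell$. For each $x\in X$, every $Z$-orbit in $Y$ contains a node $y$ with this property: for all $a$ and $z$, the number of walks of length $\ell$ from $x$ to $zy$ through $V_a$ is 1 if $z\in K_a$, and 0 otherwise.

The *switch* $H$ of $G$ is obtained by replacing each edge $\{v,y\}$, with $v\in V_1$ and $y\in Y$, by $\{v,\zeta y\}$.

Since $\zeta$ is central, $\Gamma$ also acts on $H$ by automorphisms. The two graphs differ in their numbers of shortest walks from $x$ to $zy$:

| | $z=0$ | $0\ne z\in K_1$ | the other two $z$ |
|---|---|---|---|
| $G$ | 3 | 1 | 1, 1 |
| $H$ | 2 | 0 | 2, 2 |

The two rows have the same sum and the same sum of squares. Their sums of cubes are 30 and 24.

**Theorem 1.** *Let $G$ be a theta graph of length $\ell$ and let $H$ be its switch. Both graphs are connected, and the sentence*

$$e(A)=\mathbf 1^\top\big(A^\ell\odot A^\ell\odot A^\ell\big)\mathbf 1$$

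*satisfies $e(A_G)-e(A_H)=3|X||Y|$. In particular, 3-WL separates them. Moreover, $H$ has a strictly larger Wiener index (sum of all distances) than $G$.*

The sentence $e$ is one layer with the unmasked support $A^\ell$, an entrywise cube and a sum readout. Powers of $A$ are the first supports that Balcilar et al. consider. Thus the hard pairs are easy for their design once the mask is removed.

## 4. How Sparse Can the Mask Be?

A plain network can see the switch only by storing pairs that join $X$ to $Y$.

**Theorem 2.** *Let $G$ be a theta graph and let $H$ be its switch. Suppose that, on both graphs, all matrices stored by a plain network vanish on $X\times Y$ and $Y\times X$. Then the network has the same output on $G$ and $H$. This holds in particular if its mask size on both graphs is smaller than every orbit of $\Gamma$ on $X\times Y$.*

To make these orbits large, let $\mathcal T$ be the complete rooted binary tree of height $h\geq 0$, with $t=2^h$ leaves. Let $X$ and $Y$ be two copies of $Z\times\{\text{leaves of }\mathcal T\}$. For each $a\in\mathbb F^*$ and $s\in\{\pm1\}$, take two copies $\mathcal T_{a,s}$ and $\mathcal T'_{a,s}$ of $\mathcal T$, and join their roots by an edge. For each $a$, join $(z,i)\in X$ to leaf $i$ of $\mathcal T_{a,\chi_a(z)}$, and join $(z,i)\in Y$ to leaf $i$ of $\mathcal T'_{a,\chi_a(z)}$. Call the resulting graph $G_h$ and its switch $H_h$.

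**Theorem 3.** *The graphs $G_h$ and $H_h$ are connected and cubic, have $n=32\cdot2^h-12$ nodes, and satisfy the conclusions of Theorem 1 with $\ell=2h+3$. Every plain network that separates them has mask size greater than $n^2/256$ on at least one of them.*

Together with Remark 1, this shows that plain networks need mask size $\Theta(n^2)$ to reach 3-WL, already on cubic graphs.

The smallest instance is also informative. For $h=0$, we get two cubic graphs on 20 nodes in which $X$ and $Y$ are at distance 3. By Theorem 2, GNNML3 with a receptive field of radius 1 or 2 cannot separate them, whatever its filters, width and depth.

## 5. Masks Beyond Node Pairs

The preceding argument does not survive Lift or Pool. The group $Z$ acts freely on a pair of roots from two different channels, yet this pair has an orbit of size only 4. Such a cell can carry the signs of two channels from $X$ to $Y$ together.

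We therefore need channels in which one sign travels cheaply, while two signs cannot travel together. Clustering must not provide a shortcut either.

Fix integers $m,b\ge1$ and let $d=bm$. Let $\Gamma=\mathbb F^d\times\mathbb F^d\times\mathbb F$ be the Heisenberg group, with product

$$(x,y,z)(x',y',z')=(x+x',\;y+y',\;z+z'+x\cdot y'),$$

and let $Z=\{(0,0,z)\}$. Identify $\mathbb F^d$ with the polynomials in $T$ of degree less than $d$. For $a\in\mathbb F^*$ and $0\le j\le m$, put

$$U_{a,j}=\{f\in\mathbb F^d:\ (T-a)^{d-bj}\text{ divides }f\},\qquad W_{a,j}=U_{a,j}^{\perp}.$$

Thus $U_{a,j}$ has dimension $bj$ and increases with $j$, while $W_{a,j}$ decreases. Define the subgroups

$$R_X=0\times\mathbb F^d\times0,\qquad R_{a,j}=U_{a,j}\times W_{a,j}\times K_a,\qquad R_Y=\mathbb F^d\times0\times0 .$$

The nodes of $G_{m,b}$ are the left cosets in $X=\Gamma/R_X$, $Y=\Gamma/R_Y$ and $V_a=\bigsqcup_j\Gamma/R_{a,j}$. For all $g\in\Gamma$ and $a\in\mathbb F^*$, we join $gR$ to $gR'$ whenever $R$ and $R'$ are consecutive in the list

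$$R_X,\ R_{a,0},\ R_{a,1},\ \dots,\ R_{a,m},\ R_Y .$$

Let $H_{m,b}$ be the switch of $G_{m,b}$.

Each channel is a signed butterfly network. A node of $X$ determines a vector $x$, and a node of $Y$ determines a vector $y$. Each step along a channel exchanges $b$ coordinates of $x$ for $b$ coordinates of $y$. The three channels do this in opposite orders, so two nodes from different channels together determine all of $x$ or all of $y$. The term $x\cdot y'$ in the product ensures that a cluster which forgets further coordinates also loses its sign.

**Theorem 4.** *The graphs $G_{m,b}$ and $H_{m,b}$ are connected, have $n=(6m+14)4^{bm}$ nodes and maximum degree at most $2\cdot4^b$, and satisfy the conclusions of Theorem 1 with $\ell=m+2$. Every masked network that separates them, using any sequence of Store, Lift and Pool, has mask size at least*

$$\frac{n^2}{(3m+7)^2}$$

*on at least one of them.*

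For $b=1$, the degree is at most 8 and $\log_2n\ge2m+4$. The bound is then at least $n^2/(2\log_2n)^2$, which is (ii).

For fixed $m>1/\varepsilon$ and large $b$, the degree is at most $2n^{1/m}\le n^\varepsilon$. The bound is then $\Omega(n^2)$, which is (iii).

## 6. Conclusion

Masking cannot give GNNML3 the power of 3-WL at subquadratic size. A constant fraction of all pairs is needed on cubic graphs, even when the masks are learned and dense spectral filtering is free at every layer. Higher-order cells and node pooling can save at most a factor $O(\log^2 n)$ at bounded degree. They save at most a constant factor at degree $n^\varepsilon$.

The results bound mask size in the model of Definition 2. They are not running-time bounds for arbitrary algorithms, and they do not apply to networks that break symmetry. Two questions remain open. The first is whether the factor $\log^2 n$ can be removed from Theorem 4 at bounded degree. The second concerns pooling of lifted cells, which Definition 2 excludes and to which Lemma 3 below does not extend.

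## A. Proofs of Theorems

### A.1. The switching matrix

Let $C$ be a finite $\Gamma$-set. A matrix $F$ is *invariant* if $F(gc,gc')=F(c,c')$ for all $g\in\Gamma$. An orbit is *$Z$-free* if $Z$ acts freely on it. Since $Z$ is central, all cells in an orbit have the same stabilizer in $Z$. On an orbit that is not $Z$-free, some $K_a$ therefore acts trivially.

An *orientation* of $C$ labels each $Z$-free orbit *left* or *right*. Two orbits, or two cells in them, are *opposite* if one is left and the other is right.

Consider the following element of the group algebra $\mathbb R[Z]$, where $[z]$ is the basis element of $z$:

$$\theta=[0]-\tfrac12\sum_{z\in Z}\chi_1(z)\,[z].$$

The character $\chi_1$ takes the value $-1$ on $\theta$, and the other three characters take the value 1. Hence $\theta^2$ is the identity.

Let $Q$ act on $\mathbb R^C$ as $\theta$ on each right orbit, and as the identity on every other orbit. Then $Q$ is symmetric, orthogonal and invariant. It is block diagonal with respect to the orbits, and it fixes every vector that is constant on orbits. In particular, $QJQ=J$.

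**Lemma 1.** *If the orbits $O$ and $O'$ are not opposite, there is $z\in Z$ such that every invariant matrix $F$ satisfies*

$$(QFQ)(c,c')=F(c,zc')\qquad\text{for all }c\in O,\ c'\in O'.$$

*If exactly one of the orbits is right and $K_a$ acts trivially on the other, we may take $z=\zeta$ for $a=1$ and $z=0$ otherwise.*

*Proof.* The block $F_{OO'}$ commutes with the action of $\mathbb R[Z]$. If neither orbit is right, the block is unchanged. If both are right, it is multiplied by $\theta^2$, so it is again unchanged.

Suppose that exactly one orbit is right. The other is not $Z$-free, so some $K_a$ acts trivially on it. The only characters of $Z$ that occur in its permutation representation are the trivial one and $\chi_a$. On that orbit, $\theta$ therefore acts as $\zeta$ if $a=1$, and as the identity otherwise. Moving $\theta$ across $F_{OO'}$ to that orbit gives the claim. ∎

In a theta graph, $X$ and $Y$ are the only $Z$-free orbits. We label $X$ left and $Y$ right. The blocks of $A_G$ on $X\times Y$ and $Y\times X$ are zero. Applying Lemma 1 to the other blocks gives

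$$A_H=QA_GQ. \tag{1}$$

### A.2. Theorem 1

*Proof.* Every walk from $X$ to $Y$ contains a subwalk from $X$ to $Y$ whose interior lies in one channel. Such walks in $G$ and in $H$ correspond bijectively: the endpoint is moved by $\zeta$ if the channel is $V_1$, and nothing else changes. Hence $X$ and $Y$ are at distance $\ell$ in both graphs, and every walk of length $\ell$ between them uses one channel. Condition (T3) now gives the table of Section 3.

By that table, each $x\in X$ is joined to at least three quarters of $Y$ in either graph. So $X$ lies in one component. This component contains $Y$, because $\Gamma$ is transitive on $Y$. It contains the channels by (T2). Both graphs are therefore connected.

By (1), $A_H^k=QA_G^kQ$ for all $k$. Consider a block of two orbits other than $X\times Y$ and $Y\times X$. By Lemma 1, the entries of $A_H^k$ on this block are those of $A_G^k$, after a permutation of the columns that does not depend on $k$. Such a block contributes equally in the two graphs to $e$ and to the sum of distances.

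On $X\times Y$, each $x$ and each $Z$-orbit of $Y$ contribute 30 to $e(A_G)$ and 24 to $e(A_H)$. Adding the block $Y\times X$ gives

$$e(A_G)-e(A_H)=2\cdot|X|\cdot\frac{|Y|}{4}\cdot6=3|X||Y|.$$

By Remark 1, 3-WL separates the graphs.

Finally, all pairs in $X\times Y$ are at distance $\ell$ in $G$. In $H$, they are at distance at least $\ell$, and a quarter of them are farther apart. So $H$ has the larger Wiener index. ∎

### A.3. Theorem 2

Every operation commutes with permutations of the cells. In each run, $\Gamma$ therefore acts on the cells, and all filters and stored matrices are invariant.

We say that the states of the runs on $G$ and $H$ are *matched* if their cells are identified with one oriented $\Gamma$-set, and every stored matrix satisfies $S^H=QS^GQ$. By (1), the initial states are matched.

**Lemma 2.** *Matched states have equal readouts. If the matrix produced by a Store vanishes on opposite pairs in both runs, the states remain matched.*

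*Proof.* Since $Q$ is orthogonal and $QJQ=J$, Definition 1 gives equal readouts. It also gives $F^H=QF^GQ$ for every filter $F$.

Let $S=\psi(F_1,\dots,F_k)$. On a block of opposite orbits, $S^G$ and $S^H$ vanish. So does $QS^GQ$, because $Q$ is block diagonal.

On any other block, Lemma 1 provides one element $z$ that works for all invariant matrices. Hence

$$S^H(c,c')=\psi\big(F_1^G(c,zc'),\dots,F_k^G(c,zc')\big)=S^G(c,zc')=(QS^GQ)(c,c').\qquad∎$$

*Proof of Theorem 2.* By Lemma 2 and induction, the two runs choose the same operations, remain matched and give the same output.

For the last assertion, an invariant matrix that is nonzero at a pair is nonzero on the whole orbit of that pair. The orbits on $Y\times X$ have the same sizes as those on $X\times Y$. ∎

### A.4. Theorem 3

*Proof.* Let $\Gamma=Z\times\operatorname{Aut}(\mathcal T)\times\operatorname{Aut}(\mathcal T)$, where the automorphisms fix the root. An element $z\in Z$ translates the first coordinate in $X$ and $Y$. It sends the trees with index $(a,s)$ to those with index $(a,\chi_a(z)s)$. The second factor acts on the trees $\mathcal T_{a,s}$ and on the leaf coordinate of $X$. The third acts on the trees $\mathcal T'_{a,s}$ and on the leaf coordinate of $Y$. Let $V_a$ consist of the four trees with first index $a$. Conditions (T1) and (T2) are immediate.

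A walk from $X$ to $Y$ must cross an edge between two roots, so it has length at least $2h+3$. A walk of this length through $V_a$ from $(z,i)$ to $(z',i')$ exists exactly when $\chi_a(z)=\chi_a(z')$, and it is then unique. This is (T3).

Each node of $X\cup Y$ has one neighbour in each channel. Each leaf has two neighbours in $X\cup Y$, and every other tree node has two children. Each tree node has one further neighbour, which is its parent or the other root. So $G_h$ is cubic, and the switch preserves degrees. The number of nodes is $8t+12(2t-1)=32t-12$.

The group $\operatorname{Aut}(\mathcal T)$ is transitive on the leaves. The orbits on $X\times Y$ are therefore determined by $z+z'$, and each has size

$$4t^2=(n+12)^2/256>n^2/256.$$

Theorems 1 and 2 complete the proof. ∎

### A.5. Theorem 4

**The graph is a theta graph.** The sets $R_X$, $R_Y$ and $R_{a,j}$ are subgroups, because $u\cdot w=0$ for $u\in U_{a,j}$ and $w\in W_{a,j}$. We have $|\Gamma|=4^{2d+1}$, $|X|=|Y|=4^{d+1}$ and $|\Gamma/R_{a,j}|=2\cdot4^d$. Hence

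$$n=(6m+14)4^d,\qquad |\Gamma|=\frac{n^2}{(3m+7)^2}.$$

For consecutive subgroups $R$ and $R'$, a coset of $R$ has $[R:R\cap R']$ neighbours in $\Gamma/R'$. Between consecutive layers of a channel, this number is $4^b$ in both directions. Since $R_{a,0}=R_XK_a$ and $R_{a,m}=R_YK_a$, a node of $X\cup Y$ has one neighbour in each channel. A node in an end layer has two neighbours in the adjacent set $X$ or $Y$. So the maximum degree is at most $2\cdot4^b$. Conditions (T1) and (T2) hold, and $X$ and $Y$ are at distance $m+2$.

For (T3), by transitivity it suffices to start at the node $R_X$. Its neighbour in $V_a$ is $R_{a,0}$. The coset $(0,w,0)R_{a,j}$ depends exactly on $w$ modulo $W_{a,j}$. Its $4^b$ neighbours in the next layer are the cosets $(0,w',0)R_{a,j+1}$ with $w'\in w+W_{a,j}$.

Now $W_{a,0}=\mathbb F^d$ and $W_{a,m}=0$. So there is exactly one forward walk from $R_X$ to each coset $(0,w,0)R_{a,m}$, and there are no other forward walks to the last layer. The neighbours of that coset in $Y$ are $(0,w,z)R_Y$ with $z\in K_a$. The cosets $(0,w,z)R_Y$, for $w\in\mathbb F^d$ and $z\in\mathbb F$, list $Y$ without repetition. This proves (T3), so Theorem 1 applies.

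**Every $Z$-free cell has a side.** For $R\le\Gamma$, let $\bar R$ be its image in $\Gamma/Z=\mathbb F^d\oplus\mathbb F^d$. Conjugate subgroups have the same image. Call $R$ *basic* if it contains the stabilizer of a node. Call it *admissible* if it is an intersection of basic subgroups.

**Lemma 3.** *If $R$ is admissible and $R\cap Z$ is trivial, then $\bar R\subseteq0\oplus\mathbb F^d$ or $\bar R\subseteq\mathbb F^d\oplus0$.*

*Proof.* Put $L_{a,j}=U_{a,j}\oplus W_{a,j}$. The form

$$\omega_a\big((x,y),(x',y')\big)=\operatorname{Tr}\big(a(x\cdot y'+x'\cdot y)\big)$$

is nondegenerate and alternating over $\mathbb F_2$. The subspace $L_{a,j}$ is isotropic and has half the dimension of the whole space. It is therefore maximal isotropic.

We first show that a basic subgroup $B$ with $B\cap Z\subseteq K_a$ has $\bar B=L_{a,j}$ for some $j$. Suppose that $B$ contains the stabilizer of the node $v$.

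- If $v\in X$, then $\bar B\supseteq L_{a,0}$.
- If $v\in Y$, then $\bar B\supseteq L_{a,m}$.
- If $v\in\Gamma/R_{a',j}$, then $K_{a'}\subseteq B\cap Z\subseteq K_a$. So $a'=a$ and $\bar B\supseteq L_{a,j}$.

The commutator of $(x,y,z)$ and $(x',y',z')$ is $(0,0,x\cdot y'+x'\cdot y)$. Commutators of elements of $B$ lie in $B\cap Z\subseteq K_a$, so $\bar B$ is isotropic for $\omega_a$. By maximality, it equals the subspace $L_{a,j}$ that it contains.

Now write $R$ as an intersection of basic subgroups. Their intersections with $Z$ have trivial common part. Either one of these intersections is trivial, or two of them are distinct subgroups of order 2. In both cases, there are $a\ne a'$ and basic subgroups $B,B'\supseteq R$, possibly equal, with $B\cap Z\subseteq K_a$ and $B'\cap Z\subseteq K_{a'}$. Hence, for some $j$ and $j'$,

$$\bar R\subseteq(U_{a,j}\cap U_{a',j'})\oplus(W_{a,j}\cap W_{a',j'}).$$

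The polynomials $T-a$ and $T-a'$ are coprime, so

$$\dim(U_{a,j}\cap U_{a',j'})=\max\{0,\ b(j+j')-d\}.$$

If $j+j'\le m$, the first summand is zero. If $j+j'\ge m$, then $U_{a,j}+U_{a',j'}=\mathbb F^d$, and the second summand is zero. ∎

Suppose now that a network has mask size less than $|\Gamma|$ on both graphs. We orient the cells of its run on $G$.

The stabilizer of a cluster contains the stabilizer of each of its members. By induction, nodes and clusters have basic stabilizers. The stabilizer of a lifted cell is the intersection of the stabilizers of its two entries. Hence all cells have admissible stabilizers.

These stabilizers are nontrivial. This is clear for basic subgroups. For a lifted cell, it holds because its orbit lies in the support of a stored matrix, which has fewer than $|\Gamma|$ elements.

Consider a $Z$-free cell with stabilizer $R$. Then $\bar R\neq 0$, so exactly one alternative of Lemma 3 holds. We label its orbit left if $\bar R\subseteq0\oplus\mathbb F^d$, and right otherwise. This makes $X$ left and $Y$ right, as before.

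An element that fixes two opposite cells has image zero in $\Gamma/Z$. It therefore lies in $Z$, and is trivial because $Z$ acts freely on these cells. This has two consequences.

- **(a)** Every orbit of opposite pairs has size $|\Gamma|$. An invariant matrix with fewer nonzero entries vanishes on all opposite pairs.
- **(b)** If the stabilizer of one cell contains that of another, the two cells are not opposite. Otherwise the smaller stabilizer would be trivial.

**The runs remain matched.** We argue by induction on the operations. By Lemma 2, matched runs choose the same next operation. Extending $Q$ to new cells preserves the relations $S^H=QS^GQ$ for the old matrices.

*Store.* By (a), the new matrix vanishes on opposite pairs in both runs. Lemma 2 applies.

*Lift.* Let $E$ be the 0/1 pattern of the chosen matrix. It is an entrywise function of that matrix and has the same number of nonzero entries. By the Store case, $E^H=QE^GQ$.

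Let $P_1,P_2$ be the matrices created on $G$, and put $P_i'=QP_iQ$. The matrix $P_i$ maps each orbit of new cells into one orbit of old cells. By (b), these two orbits are not opposite. Lemma 1 then shows that $P_i'$ is again a 0/1 matrix with exactly one 1 in the row of each new cell, and no other nonzero entries. It therefore describes an equivariant map $\pi_i$ from new cells to old cells.

Since $E^G=P_1^\top P_2$, we have

$$P_1'^{\top}P_2'=QE^GQ=E^H.$$

The $(c,c')$ entry of the left side counts the new cells $p$ with $(\pi_1(p),\pi_2(p))=(c,c')$. Thus $p\mapsto(\pi_1(p),\pi_2(p))$ is an equivariant bijection onto the support of $E^H$, which is the set of cells created on $H$. Under this identification, the two matrices stored on $H$ are $P_1'$ and $P_2'$. The states are matched.

*Pool.* Let $S$ be the chosen matrix. The vector $S^G\mathbf 1$ is constant on orbits, so

$$S^H\mathbf 1=QS^G\mathbf 1=S^G\mathbf 1.$$

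Both runs therefore pool the same invariant set $D$ of cells. The diagonal matrix of this vector commutes with $Q$. Hence the Laplacians $\Lambda=\operatorname{diag}(S\mathbf 1)-S$, restricted to $D$, satisfy $\Lambda^H=Q\Lambda^GQ$.

Let $P$ be the membership matrix on $G$, with rows indexed by $D$ and columns by the new clusters. Put $P'=QPQ$. By (b) and Lemma 1, $P'$ is an invariant 0/1 matrix with exactly one 1 in each row. It has full column rank, as $P$ does, so it describes a partition of $D$ into nonempty parts.

The columns of $P$ span $\ker\Lambda^G$. The columns of $P'$ therefore span $Q\ker\Lambda^G=\ker\Lambda^H$, which is the span of the indicator vectors of the components on $H$. Two partitions whose indicator vectors span the same space are equal. So $P'$ is the membership matrix on $H$, under an equivariant identification of the clusters. The states are matched.

The final states are thus matched, and the outputs agree by Lemma 2. A network that separates the two graphs must therefore have mask size at least $|\Gamma|=n^2/(3m+7)^2$ on one of them. ∎
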